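\documentclass[11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OM}{{\rm OM}_{\bm\lambda}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[On Integrality Recovery in Ordered Optimization]{On Integrality Recovery in Ordered Optimization:\\ A Proof by One Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Blanco, Laborda, and Mart\'inez-Ant\'on on the linear relaxation of the discrete ordered median problem. For points in general position, the theorem says that the relaxation is not exact when the first weight is at least the sum of the others, as in the $p$-center problem. Our proof moves a small fraction of one center to the worst-served point and applies the triangle inequality. One boundary case is settled by an explicit average. No optimal dual solution and no reduction to a single center are needed. We cover every instance in the original statement, apart from a few degenerate ones for which it is false. Independently, we obtain the primal--dual characterization of exactness given by the same authors from a single chain of inequalities.
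\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Linear programming (LP) relaxations supply the bounds on which most exact methods for mixed-integer linear programming (MILP) depend. Sometimes they do more: the relaxation has an integral optimal solution, and no gap is left to close. This phenomenon is known as \emph{integrality recovery}. Knowing when it can occur helps to decide whether a formulation should be used as it stands or strengthened first.

In location science, ordered median problems offer a natural setting for this question. One opens $p$ centers, sorts the distances from the users to the centers, and adds them with weights $\lambda_1\geq\cdots\geq\lambda_m\geq 0$. Equal weights give the $p$-median problem, whose relaxation is often exact. \citet{BLM} found that the opposite happens when the weights are concentrated on the largest distance. If all distances are distinct, recovery is impossible for $\lambda_1>\lambda_2+\cdots+\lambda_m$. If, in addition, no three points are collinear, it is also impossible in the case of equality.

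In this work, we show that this theorem has a direct explanation. Let the worst-served user be at distance $R$ from its center, and move a small fraction $\varepsilon$ of that center to the user. The largest cost falls by $\varepsilon R$, and no other cost rises by more than $\varepsilon R$. The saving is weighted by $\lambda_1$ and the losses by the remaining weights. So, when $\lambda_1$ dominates, the fractional solution is better than the integral one.

\section{Related Literature}\label{sec:lit}

Two lines of research meet in this paper: formulations of ordered problems, and certificates for the exactness of relaxations.

A general account of ordered location is given by \citet{NP}. For monotone weights, sorting can be modeled without binary variables, either through $k$-sums \citep{OT} or through the dual of an assignment problem \citep{BPE}. We work with the second model. Its auxiliary variables have optimal values in closed form; see \citet{NPRT} for such formulas under general Monge costs. It is known that relaxations of this kind can be weak. \citet{ELP} improve on the classical bound for the $p$-center problem, and \citet{CS} point out that minimizing a norm of the fractional cost vector has an unbounded integrality gap, even over convex combinations of integral solutions. That observation concerns the worst instances, whereas the theorem studied here concerns all instances in general position.

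For the $p$-median problem, \citet{ABC} certify exactness by means of a contribution function, and \citet[Theorem~1]{DM} give necessary and sufficient conditions in these terms. The closest work to ours is that of \citet{BLM}, whose Theorem~4 extends these conditions to ordered problems. Their main non-recovery result, Theorem~10, is reached from there in several steps. They pass to a dual solution whose sorting matrix is a permutation (Proposition~6), restrict it to one cluster (Proposition~8), and characterize recovery for one center (Theorem~9). Finally, they compare that center with its farthest point through the triangle inequality. We know of no other proof.

That final comparison is the one idea we keep from their argument. It is also the estimate behind the majority theorem of \citet{W}, by which a user holding half of the total weight is an optimal median. Exchanging a center for a non-center is the classical vertex substitution of \citet{TB}.

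\subsection*{Contribution and Organization}

Our contribution is to apply the comparison directly to a primal solution, for any number of centers. This removes all four intermediate results listed above. It also closes a gap, since the passage to a permutation is not always possible (Remark~\ref{rem:sortable}).

Section~\ref{sec:domp} presents the problem and eliminates the auxiliary variables from its formulation. Section~\ref{sec:recovery} records the primal criterion that we use, and then gives a condensed proof of the primal--dual characterization (Theorem~\ref{th:ocf}). Section~\ref{sec:special} contains the main result, Theorem~\ref{th:main}. Its proof does not use Theorem~\ref{th:ocf} and can be read right after Section~\ref{sec:mix}. Section~\ref{sec:conclusion} concludes. The only result used without proof is strong LP duality, and only for Theorem~\ref{th:ocf}.

\section{The Discrete Ordered Median Problem}\label{sec:domp}

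Let $P$ be a set of $m$ points in a metric space, for instance $\R^n$. We identify $P$ with $[m]:=\{1,\ldots,m\}$ and write $d_{ij}$ for the distances. We fix $p\in[m]$ and a vector $\bm\lambda$ of weights $\lambda_1\geq\cdots\geq\lambda_m\geq 0$. For a real $t$, we set $t_+:=\max\{t,0\}$.

\begin{definition}[Ordered Median Operator]
A permutation $\pi$ of $[m]$ \emph{sorts} $x\in\R^m$ if $x_{\pi(1)}\geq\cdots\geq x_{\pi(m)}$. For any such $\pi$, we set
\[
\OM(x):=\sum_{r=1}^m\lambda_r x_{\pi(r)}.
\]
\end{definition}

A set of centers $Q\subseteq[m]$ has the \emph{cost vector} $x^Q$ given by $x^Q_i:=\min_{j\in Q}d_{ij}$. The discrete ordered median problem, or $p$-DOMP, asks for a set $Q$ of size $p$ that minimizes $\OM(x^Q)$.

To formulate it, consider the polytope of fractional locations and assignments
\[
\F:=\Big\{(y,z)\in[0,1]^m\times[0,1]^{m\times m}:\ \sum_{j} y_j=p,\ \ \sum_{j} z_{ij}=1\ \ \forall i,\ \ z_{ij}\leq y_j\ \ \forall i,j\Big\},
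\]
and let $x_i(z):=\sum_j d_{ij}z_{ij}$. The relaxation studied by \citet{BLM} is
\begin{equation}\label{eq:lp}\tag{LP}
\begin{aligned}
\min\quad & \sum_{i=1}^m u_i+\sum_{r=1}^m v_r\\
\text{s.t.}\quad & u_i+v_r\geq\lambda_r x_i(z), \qquad \forall i,r\in[m];\\
& (y,z)\in\F,\quad u,v\in\R^m.
\end{aligned}
\end{equation}
The MILP formulation is obtained by requiring $y$ and $z$ to be binary.

The formulation rests on the following known identity \citep{BPE}, which we prove for completeness. Let $\B$ be the set of doubly stochastic $m\times m$ matrices. For $\sigma\in\B$, write $w^\sigma_i:=\sum_r\sigma_{ir}\lambda_r\geq0$.

\begin{lemma}\label{lem:om}
For every $x\in\R^m$,
\[
\min\Big\{\sum_i u_i+\sum_r v_r:\ u_i+v_r\geq\lambda_r x_i\ \ \forall i,r\Big\}=\OM(x)=\max_{\sigma\in\B}\sum_i w^\sigma_i x_i .
\]
\end{lemma}

\begin{proof}
Relabel so that $x_1\geq\cdots\geq x_m$. Adding the constraints with multipliers $\sigma_{ir}$ gives $\sum_i u_i+\sum_r v_r\geq\sum_i w^\sigma_i x_i$, and the right side is $\OM(x)$ when $\sigma$ is the identity. It remains to find a feasible $(u,v)$ of value $\OM(x)$. With $\lambda_{m+1}:=0$, take
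\[
u_i:=\sum_{s=1}^m(\lambda_s-\lambda_{s+1})(x_i-x_s)_+,\qquad v_r:=\sum_{s=r}^m(\lambda_s-\lambda_{s+1})x_s .
\]
Then $u_i+v_r\geq\sum_{s\geq r}(\lambda_s-\lambda_{s+1})x_i=\lambda_r x_i$, with equality when $r=i$.
\end{proof}

Thus \eqref{eq:lp} amounts to minimizing $\OM(x(z))$ over $\F$. The second equality in the lemma shows that $\OM$ is nondecreasing in each coordinate. Once the centers are fixed, closest assignments are therefore optimal, and the value of the MILP is $\min_{|Q|=p}\OM(x^Q)$.

\section{Integrality Recovery in the DOMP}\label{sec:recovery}

In this section, we describe a primal certificate against recovery and a primal--dual certificate for it.

\begin{definition}[Integrality Recovery]
The $p$-DOMP \emph{recovers integrality} if \eqref{eq:lp} has an optimal solution in which $y$ and $z$ are binary, that is, if \eqref{eq:lp} and the MILP have the same value.
\end{definition}

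\subsection{Primal Certificates: Mixtures}\label{sec:mix}

A \emph{mixture} is a convex combination of cost vectors $x^Q$ with $|Q|=p$. Since $\F$ is convex and $x(z)$ is linear, every mixture equals $x(z)$ for some $(y,z)\in\F$. Hence, \emph{recovery fails whenever some mixture has a smaller ordered median than the cost vector of an optimal set of centers.}

\subsection{Primal--Dual Certificates: The Ordered Contribution}\label{sec:dual}

For $\alpha\in\R^m$ and $\sigma\in\B$, the \emph{ordered contribution function} of \citet{BLM} is
\[
C^\alpha_\sigma(j):=\sum_{i=1}^m(g_{ij})_+,\qquad\text{where } g_{ij}:=\alpha_i-w^\sigma_i d_{ij}.
\]
We call $\sigma$ \emph{compatible} with $x$ if $\sum_i w^\sigma_i x_i=\OM(x)$. The matrix of any permutation that sorts $x$ is compatible with $x$. The next statement therefore contains all three parts of their Theorem~4.

\begin{theorem}[\citealp{BLM}]\label{th:ocf}
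Let $(\bar y,\bar z)\in\F$ be binary, with centers $Q:=\{j:\bar y_j=1\}$ and clusters $\Gamma_j:=\{i:\bar z_{ij}=1\}$. Then $(\bar y,\bar z)$ extends to an optimal solution of \eqref{eq:lp} if and only if there are $\alpha\in\R^m$ and $\sigma\in\B$, compatible with $x(\bar z)$, such that
\begin{align}
& C^\alpha_\sigma(j)=C^\alpha_\sigma(j'), && \forall j,j'\in Q;\label{eq:c1}\\
& C^\alpha_\sigma(i)\leq C^\alpha_\sigma(j), && \forall j\in Q,\ i\notin Q;\label{eq:c2}\\
& \alpha_i\geq w^\sigma_i d_{ij}, && \forall j\in Q,\ i\in\Gamma_j;\label{eq:c3}\\
& \alpha_i\leq w^\sigma_i d_{ij}, && \forall j\in Q,\ i\notin\Gamma_j.\label{eq:c4}
\end{align}
If such a pair satisfies \eqref{eq:c2} and \eqref{eq:c4} strictly, then all optimal solutions of \eqref{eq:lp} have $(y,z)=(\bar y,\bar z)$.
\end{theorem}

The proof is the classical Lagrangian bound for median problems \citep{CFN}, applied with user weights $w^\sigma$, together with its case of equality.

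\begin{proof}
For every $\alpha\in\R^m$, $\sigma\in\B$, and $(y,z)\in\F$, Lemma~\ref{lem:om} and $g_{ij}z_{ij}\leq(g_{ij})_+y_j$ give
\begin{equation}\label{eq:chain}
\begin{aligned}
\OM(x(z))&\geq\sum_i w^\sigma_i x_i(z)=\sum_i\alpha_i-\sum_{i,j}g_{ij}z_{ij}\\
&\geq\sum_i\alpha_i-\sum_j C^\alpha_\sigma(j)\,y_j
\geq\sum_i\alpha_i-p\max_j C^\alpha_\sigma(j)=:L(\alpha,\sigma).
\end{aligned}
\end{equation}
At $(\bar y,\bar z)$, the first inequality is tight exactly when $\sigma$ is compatible. The second is tight exactly when \eqref{eq:c3}--\eqref{eq:c4} hold, and the third exactly when \eqref{eq:c1}--\eqref{eq:c2} hold. The equivalence follows once we know that some $L(\alpha,\sigma)$ reaches the value of \eqref{eq:lp}.

This is strong duality. The bounds $z_{ij}\leq1$ are redundant. The bounds $y_j\leq1$ do not affect the value, because we can truncate $y$ at $1$ and then raise its entries within $[0,1]$ until they add up to $p$. Without these bounds, the dual is
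\begin{equation}\label{eq:dual}
\max\Big\{\sum_i\alpha_i-p\omega:\ \sigma\in\B,\ \ \beta_{ij}\geq(g_{ij})_+\ \ \forall i,j,\ \ \sum_i\beta_{ij}\leq\omega\ \ \forall j\Big\}.
\end{equation}
Its constraints imply $\omega\geq\max_jC^\alpha_\sigma(j)$, so its objective is at most $L(\alpha,\sigma)$. An optimal dual solution thus gives the required pair.

Finally, given a pair as in the statement, every optimal $(y,z)$ makes \eqref{eq:chain} tight throughout. Strictness in \eqref{eq:c2} forces $y_j=0$ for $j\notin Q$, so $y=\bar y$. Strictness in \eqref{eq:c4} forces $z_{ij}=0$ for $j\in Q$ and $i\notin\Gamma_j$, so $z=\bar z$.
\end{proof}

\section{On Some Special Problems}\label{sec:special}

We now prove the main result. It refers to the problems in Table~\ref{tab:cases} and to two conditions on the input points.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c}
Acronym & Problem & $\bm\lambda$\\ \hline
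${\rm M}_p$ & $p$-median & $(1,\ldots,1)$\\
${\rm C}_p$ & $p$-center & $(1,0,\ldots,0)$\\
${\rm S}_p^k$ & $p$-$k$-sum & $k$ ones followed by zeros\\
${\rm D}_p^\gamma$ & $p$-$\gamma$-centdian & $(1,\gamma,\ldots,\gamma)$, with $0\leq\gamma\leq1$
\end{tabular}
\medskip
\caption{Four families of weights.}\label{tab:cases}
\end{table}

\begin{definition}[Equidistance and Collinearity]
The set $P$ is \emph{free of equidistance} if the distances $d_{ij}$, $i<j$, are all different. Three distinct points are \emph{collinear} if they can be labeled $i,j,k$ so that $d_{ik}=d_{ij}+d_{jk}$. For Euclidean distances, this is collinearity in the usual sense.
\end{definition}

The following is Theorem~10 of \citet{BLM}. We make explicit the conditions $p<m$, $\lambda_1>0$, and $m\geq3$, which exclude only counterexamples (Remark~\ref{rem:degenerate}).

\begin{theorem}\label{th:main}
Let $P$ be free of equidistance, $p<m$, and $\lambda_1>0$.
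\begin{enumerate}
\item\label{it:strict} Recovery fails if $\sum_{r=2}^m\lambda_r<\lambda_1$.
\item\label{it:equal} Recovery fails if $\sum_{r=2}^m\lambda_r=\lambda_1$, $m\geq3$, and no three points are collinear.
\item\label{it:median} Recovery holds for ${\rm M}_1$ on every set of points, free of equidistance or not.
\item\label{it:sum} Recovery fails for ${\rm S}^2_p$ if $m\geq3$ and no three points are collinear.
\item\label{it:center} Recovery fails for ${\rm C}_p$.
\item\label{it:centdian} Recovery fails for ${\rm D}^\gamma_p$ if $\gamma(m-1)<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Q$ be an optimal set of centers and $x:=x^Q$. The $m-p$ positive entries of $x$ are distances between different pairs of points, so they are distinct. Let $R=x_f$ be the largest one, and let $c\in Q$ satisfy $d_{fc}=R$. Let $x'$ be the cost vector of $(Q\setminus\{c\})\cup\{f\}$. Then
\begin{equation}\label{eq:swap}
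x'_f-x_f=-R\qquad\text{and}\qquad x'_i-x_i\leq R\quad\text{for all } i.
\end{equation}
Indeed, if $c$ is the center closest to $i$, then $x'_i\leq d_{if}\leq d_{ic}+d_{cf}=x_i+R$, and otherwise $x'_i\leq x_i$. When no three points are collinear, the inequality in \eqref{eq:swap} is thus strict for all $i\notin\{c,f\}$.

Take $\varepsilon\in(0,1)$ so small that the mixture $x^\varepsilon:=(1-\varepsilon)x+\varepsilon x'$ keeps every strict inequality between entries of $x$. A permutation $\pi$ that sorts $x^\varepsilon$ then also sorts $x$, and so $\pi(1)=f$. By \eqref{eq:swap},
\begin{equation}\label{eq:key}
\OM(x^\varepsilon)-\OM(x)=\varepsilon\sum_{r=1}^m\lambda_r\big(x'_{\pi(r)}-x_{\pi(r)}\big)\leq\varepsilon R\Big(\sum_{r=2}^m\lambda_r-\lambda_1\Big).
\end{equation}
In item~\ref{it:strict} the right side is negative, so recovery fails.

In item~\ref{it:equal} the right side is zero and $\lambda_2>0$. If $p\leq m-2$, then $x_{\pi(2)}>0$, so $\pi(2)\notin\{c,f\}$. Hence \eqref{eq:key} is strict, and recovery fails again.

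If $p=m-1$, we use another mixture. The cost vector of $[m]\setminus\{i\}$ has a single nonzero entry, $\delta_i:=\min_{j\neq i}d_{ij}$, in position $i$. Mixing these vectors with coefficients $t/\delta_i$, where $1/t:=\sum_i1/\delta_i$, gives $(t,\ldots,t)$. Since $\delta_c,\delta_f\leq R$ and $m\geq3$, we have $1/t>2/R$. Therefore $\OM(t,\ldots,t)=2\lambda_1t<\lambda_1R=\OM(x)$, which completes item~\ref{it:equal}.

For item~\ref{it:median}, the relations $z_{ij}\leq y_j$ and $\sum_jz_{ij}=1=\sum_jy_j$ force $z_{ij}=y_j$. The objective becomes $\sum_jy_j\sum_id_{ij}$, a linear function on the simplex, and it is minimized at a vertex.

Finally, item~\ref{it:sum} is a case of item~\ref{it:equal}, and items~\ref{it:center} and~\ref{it:centdian} are cases of item~\ref{it:strict}.
\end{proof}

Freedom of equidistance was used only to single out $f$. The theorem thus holds whenever some optimal set of centers has a unique worst-served point. The remarks below are not needed for the proof. They relate it to the original statement and argument.

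\begin{remark}[Degenerate Instances]\label{rem:degenerate}
If $p=m$ or $\bm\lambda=0$, both optimal values are zero and recovery holds. If $m=2$ and $p=1$, the problems in items~\ref{it:equal} and~\ref{it:sum} are multiples of ${\rm M}_1$, so recovery holds by item~\ref{it:median}. The negative statements are therefore false in every instance that we have left out.

For a general metric, collinearity must be read as equality in the triangle inequality, which is how \citet{BLM} use it in their proof. For example, $(0,0)$, $(1,0)$, and $(1,2)$ do not lie on a straight line, but their $\ell_1$ distances are $1$, $2$, and $3$. Here ${\rm S}^2_1$ recovers integrality: the second point as center has value $3$, and $x_1(z)+x_3(z)=\sum_jy_j(d_{1j}+d_{3j})\geq3$ on $\F$.
\end{remark}

\begin{remark}[Strongly Sortable Solutions]\label{rem:sortable}
Proposition~6 of \citet{BLM} asserts that, if $P$ is free of equidistance and recovery holds, then \eqref{eq:dual} has an optimal solution in which $\sigma$ is a permutation matrix. This can fail, because the centers are tied at cost zero. Take the points $0,1,3,7$ on the real line, $p=3$, and $\bm\lambda=(1,1,1,0)$. Then $\delta=(1,1,2,4)$ and the MILP has value $1$. The vector $w=(1,1,\frac12,\frac12)$ is an average of two rearrangements of $\bm\lambda$. So, by Lemma~\ref{lem:om} and $z_{ii}\leq y_i$,
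\[
\OM(x(z))\geq\sum_iw_ix_i(z)\geq\sum_iw_i\delta_i(1-y_i)\geq\sum_i(1-y_i)=1
\]
on $\F$, and recovery holds. However, a permutation matrix $\sigma$ has $w^\sigma_k=0$ for some $k$. Evaluating \eqref{eq:chain} at the centers $[4]\setminus\{k\}$, with closest assignments, gives $L(\alpha,\sigma)\leq\sum_iw^\sigma_ix_i(z)=0$ for all $\alpha$. Thus $\sigma$ is not part of any optimal dual solution. Our proof shows that the main theorem is unaffected.
\end{remark}

\begin{remark}[Longer Sums]\label{rem:ksum}
The same exchange extends item~\ref{it:sum} to ${\rm S}^k_p$ for $1\leq k\leq\min\{3p-1,\,m-p\}$. Let $T$ index the $k$ largest entries of $x$. These are positive and exceed all other entries, so for small $\varepsilon$ an exchange alters the objective by $\varepsilon\sum_{i\in T}(x'_i-x_i)$. Some center $c$ serves at most two points of $T$. Exchange it for one of them, $f$, or for any $f\in T$ if it serves none. The cost of $f$ falls by $x_f$. Another cost in $T$ can rise only if $c$ serves two points of $T$. In that case a single cost rises, by less than $d_{fc}=x_f$, so the sum is always negative.
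\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have proved the non-recovery theorem of \citet{BLM} by exhibiting a fractional solution that is better than every integral one. In each case, this solution is a convex combination of integral locations and assignments. The gap therefore persists if $\F$ is replaced by the convex hull of its binary points, and no valid inequality in $y$ and $z$ alone can close it.

\medskip
\noindent{\bf Future Research}

Remark~\ref{rem:ksum} shows that, with several centers, recovery can be impossible for weights well beyond the threshold of Theorem~\ref{th:main}. It would be interesting to determine, for given $m$ and $p$, exactly which weights allow recovery on some set of points in general position.

\end{document}
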